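\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:\ }}{\hfill$\Box$\par\medskip}

\title{Xavier and He's Two Criteria for Deep ReLU Networks\\ without Symmetric Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ReLU networks of constant width, the forward and backward moments of order $s>0$ are shown to be comparable, uniformly in the depth and for every regular mean-zero weight law, if and only if $1\le s\le 2$. The positive part rests on an exact identity between the output and its gradient, which holds at all widths and needs no symmetry.
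\end{abstract}

\section{Introduction}
Fix a depth $L\ge2$ and widths $n_0,\dots,n_L$ with $n_L=1$. Given matrices $W_l\in\RR^{n_{l-1}\times n_l}$ and $\sigma(t)=\max(0,t)$, a ReLU network computes
\begin{align}
f_0=x,\qquad g_l=W_l^Tf_{l-1},\qquad f_l=\sigma(g_l)\ \text{ for } l\in[L-1],\qquad f_L=g_L.
\end{align}
Let $\Sigma_l$ be the diagonal matrix of the gates $1\{g_{l,j}>0\}$. Backpropagation returns the derivative of $f_L$ with respect to $g_k$ as
\begin{align}\label{eq:delta}
\delta_k=\Sigma_kW_{k+1}\Sigma_{k+1}\cdots\Sigma_{L-1}W_L\in\RR^{n_k},\qquad k\in[L-1].
\end{align}
The input $x\neq0$ is fixed. All weights are independent, and those of layer $l$ share a law with mean zero and variance $\beta_l^2\in(0,\infty)$. The laws of the coordinates $g_{k,p}$, $f_{k,p}$ and $\delta_{k,p}$ then do not depend on $p$. We write $\norm{\cdot}$ for the Euclidean or operator norm. The letter $Z$ denotes a standard Gaussian vector independent of the weights.

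Glorot and Bengio \cite{GB} and He et al.\ \cite{He} choose the $\beta_l$ by one of two criteria:
\begin{enumerate}
\item Forward: $\var(f_{k,p})$ is the same in all hidden layers.
\item Backward: $\var(\delta_{k,p})$ is the same in all hidden layers.
\end{enumerate}
Nguyen \cite{Ng} made their derivation rigorous by computing the first and second moments of both quantities. The forward criterion leads to $\beta_k^2=2/n_{k-1}$ and the backward one to $\beta_k^2=2/n_k$. So the criteria agree when the widths are equal, and conflict otherwise. The two computations are separate, and each takes its factor $1/2$ from the symmetry of the weights. Without symmetry the forward factor is $\E\sigma(g_{k,p})^2/\E g_{k,p}^2$, while the usual heuristic gives the backward factor $\PP(g_{k,p}>0)$. These numbers differ in general. We ask whether the relation between the two criteria is an accident of symmetry, and for which moments it survives.

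The finite-width results on this relation that we know of assume symmetry. For symmetric laws without atoms, Hanin \cite{Ha} and Hanin and Nica \cite{HN} replace the gates by independent fair coins, so that one product of independent matrices governs both passes. The closest work is the forward-backward duality of Littwin, Galanti and Wolf \cite{LGW}. It covers second and fourth moments in architectures where each ReLU is fed by fresh Gaussian weights. G\"urb\"uzbalaban and Hu \cite{GH} propose to preserve a moment of order $s\in(0,2]$ and find the Gaussian scale that does so; see \cite{KSK} for a logarithmic analogue. For general weights there are Gaussian approximations of wide networks \cite{BR,Ce}, which do not compare the two passes at fixed width.

We use two conditions on a mean-zero law with density $\rho$ and variance $\beta^2$. It is \emph{regular} if $(1+|t|)^j\rho(t)$ is bounded for every $j$. Uniform laws, centered exponential laws and finite Gaussian mixtures are examples. It has \emph{Stein ratio at most $\kappa$} if $\rho>0$ and its Stein kernel \cite{St,Sa} satisfies
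\begin{align}
\kappa^{-1}\beta^2\le\tau(t):=\frac1{\rho(t)}\int_t^\infty u\rho(u)\,du\le\kappa\beta^2,\qquad t\in\RR.
\end{align}
Gaussian laws have $\kappa=1$. A finite $\kappa$ exists whenever $\rho=e^{-V}$ with $V''$ between two positive constants, as for centered skew-normal laws. To see this, compare $\tau(t)\rho(t)=\cov(W,1\{W>t\})$ with $\rho(t)=\cov(V'(W),1\{W>t\})$.

\section{Main Results}
Our main theorem says that the relation survives exactly for the moments between the first and the second.

\begin{theorem}\label{thm:main}
For $s>0$, put $R_s(L)=\E|\delta_{1,p}|^s/\E|f_L|^s$.
\begin{enumerate}
\item Let the widths be arbitrary, and let the weights of one layer $k\in[L-1]$ have Stein ratio at most $\kappa$. Whatever the laws of the other layers,
\begin{align}\label{eq:conservation}
\kappa^{-3}\le\frac{n_k\,\var(g_{k,p})\,\var(\delta_{k,p})}{\PP(f_{k-1}\ne0)\,\var(f_L)}\le\kappa^3,
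\qquad
\frac1{4\kappa^2}\le\frac{\var(f_{k,p})}{\var(g_{k,p})}\le1 .
\end{align}
\item Let $1\le s\le2$, let all hidden widths equal $n$, and let all weights have the same regular law $\mu$. There are $c,C>0$, depending only on $s,n,\mu,x$, such that $c\le R_s(L)\le C$ for all $L$.
\item Let $0<s<1$ or $s>2$. There are a width $n$, a regular law $\mu$ and constants $c>0$, $r>1$ such that $R_s(L)\ge c\,r^L$ for all $L$.
\end{enumerate}
\end{theorem}

If layer $k$ is Gaussian, the first ratio in \eqref{eq:conservation} equals one, however skewed, discrete or narrow the other layers are. If all layers are Gaussian, this agrees with the formulas of \cite{Ng}, apart from the probability of a dead layer, which is not counted there. Part 1 also shows that skewed weights do not resolve the conflict between fan-in and fan-out. If both criteria hold and all layers have Stein ratio at most $\kappa$, then $n_k/\PP(f_{k-1}\neq0)$ varies by a factor of at most $4\kappa^8$ over all hidden layers.

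Rescaling $\mu$ changes $R_s(L)$ by a factor independent of $L$. Thus, for $1\le s\le2$, any scale that stabilizes the $s$-th moment of one pass also stabilizes that of the other. For the laws in part 3, no scale stabilizes both.

The proof starts from an observation about a single neuron. At the moment it switches on, its outgoing weights have not yet influenced anything. The kink it creates therefore has mean zero.

For a continuous piecewise linear map $T$, let $T'(z;v)$ be its one-sided derivative at $z$ in direction $v$. Let $\mathcal C$ be the class of $C^1$ functions $\Phi:\RR^d\to\RR$ with Lipschitz gradient such that
\begin{align*}
Q\Phi(z,v)=\lim_{t\downarrow0}\frac{2}{t^2}\Big(\Phi(z+tv)-\Phi(z)-t\inner{\nabla\Phi(z),v}\Big)
\end{align*}
exists for all $z,v\in\RR^d$.

\begin{lemma}\label{lem:neuron}
Let $u\in\RR^d$ be fixed, and let $w\in\RR^d$ be random with $\E w=0$ and $\E\norm{w}^2<\infty$. Put
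\begin{align}\label{eq:T}
T(z)=z+\sigma(\inner{u,z})\,w .
\end{align}
If $\Phi\in\mathcal C$, then $\Psi(z)=\E\Phi(T(z))$ belongs to $\mathcal C$, and
\begin{align*}
\inner{\nabla\Psi(z),v}=\E\inner{\nabla\Phi(T(z)),T'(z;v)},\qquad
Q\Psi(z,v)=\E\,Q\Phi\big(T(z),T'(z;v)\big).
\end{align*}
\end{lemma}
\begin{proof}
Fix $z,v$. There are non-random $t_0>0$ and $\alpha\in\RR$ such that $T(z+tv)=T(z)+t(v+\alpha w)$ for $0\le t\le t_0$. Thus $T'(z;v)=v+\alpha w$. The first-order Taylor remainder of $\Phi$ is at most a constant times $t^2\norm{v+\alpha w}^2$. By dominated convergence, as $t\downarrow0$,
\begin{align}\label{eq:expansion}
\Psi(z+tv)=\Psi(z)+t\,\E\inner{\nabla\Phi(T(z)),v+\alpha w}+\frac{t^2}2\,\E\,Q\Phi\big(T(z),v+\alpha w\big)+o(t^2).
\end{align}
Let $h(z)=\E\inner{\nabla\Phi(T(z)),w}$. If $\inner{u,z}>0$, then $\alpha=\inner{u,v}$. If $\inner{u,z}\le0$, then $T(z)=z$, and so $h(z)=\inner{\nabla\Phi(z),\E w}=0$. In both cases the coefficient of $t$ in \eqref{eq:expansion} equals
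\begin{align*}
\inner{\E\nabla\Phi(T(z))+h(z)u,\ v}.
\end{align*}
The vector field in this expression is Lipschitz in $z$, because $\E\norm{w}^2<\infty$. Hence $\Psi$ is $C^1$ with Lipschitz gradient, and \eqref{eq:expansion} gives both formulas.
\end{proof}

Call a random function $F$ a \emph{centered network} if
\begin{align*}
F(z)=\inner{c,\ T_N\circ\cdots\circ T_1(Az)},
\end{align*}
where $N\ge0$, the matrix $A$ and the vector $c$ are fixed, and the $T_i$ are independent maps of the form \eqref{eq:T}. Such an $F$ is positively homogeneous, and its Lipschitz constant is square integrable.

The map $F_k:g_k\mapsto f_L$ defined by $W_{k+1},\dots,W_L$ is a centered network. Indeed, use the state $(g_k,\dots,g_L)$, start from $Az=(z,0,\dots,0)$, and visit the hidden neurons layer by layer. For neuron $i$ of layer $l$, let $u$ read the coordinate $g_{l,i}$, and let $w$ be row $i$ of $W_{l+1}$, placed in block $l+1$.

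For fixed weights and $z$ outside finitely many hyperplanes, every pre-activation is linear near $z$, and is either nonzero at $z$ or identically zero near $z$. At such points the chain rule with the gates $\Sigma_l$ gives the true gradients. Conditionally on $f_{k-1}\ne0$, the vector $g_k$ has a density. Therefore, almost surely,
\begin{align}\label{eq:backprop}
\delta_k=\nabla F_k(g_k)\ \text{ if }f_{k-1}\neq0,\qquad \delta_k=0\ \text{ if }f_{k-1}=0 .
\end{align}

The next theorem is the common source of parts 1 and 2 of Theorem \ref{thm:main}. The three parts then follow from Theorems \ref{thm:variance}, \ref{thm:inside} and \ref{thm:outside}, in that order.

\begin{theorem}[Forward-Backward Identity]\label{thm:identity}
Let $F$ be a centered network.
\begin{enumerate}
\item Hessian: let $\Phi\in C^2(\RR)$ have bounded second derivative. Then $M(z)=\E\Phi(F(z))$ has a Lipschitz gradient, and for almost every $z$,
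\begin{align*}
\nabla^2M(z)=\E\big[\Phi''(F(z))\,\nabla F(z)\nabla F(z)^T\big].
\end{align*}
Moreover, $z\mapsto\E|F(z)|^s$ is convex for $1\le s\le2$.
\item Identity: for every Borel function $\psi\ge0$,
\begin{align}\label{eq:identity}
\E\Big[\psi(F(Z))\norm{\nabla F(Z)}^2\Big]=\E\Big[F(Z)\int_0^{F(Z)}\psi(t)\,dt\Big].
\end{align}
\item Moments and tails: $\E\norm{\nabla F(Z)}^2=\E F(Z)^2$, and for $1<s<2$ and $t>0$,
\begin{align*}
\E\norm{\nabla F(Z)}^s\le(s-1)^{-s/2}\,\E|F(Z)|^s,\qquad
\PP\big(\norm{\nabla F(Z)}>t\big)\le\frac{2\,\E|F(Z)|}{t}.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item Start from $\Phi(\inner{c,\cdot})\in\mathcal C$ and apply Lemma \ref{lem:neuron} to $T_N,\dots,T_1$ in turn. Independence and the chain rule for one-sided derivatives give $M\in\mathcal C$ and
\begin{align}\label{eq:M}
\inner{\nabla M(z),v}=\E\big[\Phi'(F(z))F'(z;v)\big],\qquad QM(z,v)=\E\big[\Phi''(F(z))F'(z;v)^2\big].
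\end{align}
By the theorems of Rademacher and Fubini, at almost every $z$ the map $\nabla M$ is differentiable and $F$ is almost surely differentiable. This gives the Hessian formula. If $\Phi$ is convex, then $\nabla^2M\succeq0$ almost everywhere, and $M$ is convex because $\nabla M$ is Lipschitz. Take $\Phi(t)=(t^2+\eta)^{s/2}$ and let $\eta\downarrow0$.

\item Let $\psi$ be bounded and continuous, and choose $\Phi$ with $\Phi''=\psi$ and $\Phi'(0)=0$. Gaussian integration by parts gives $\E\Delta M(Z)=\E\inner{Z,\nabla M(Z)}$. By part 1, \eqref{eq:M} and $F'(z;z)=F(z)$, this is \eqref{eq:identity}. Each side of \eqref{eq:identity} is the integral of $\psi$ against a finite measure on $\RR$. The two measures thus coincide, and the identity extends to all Borel $\psi\geq0$.

\item We omit the argument $Z$. The choice $\psi=1$ gives the equality. The choice $\psi=1_{\{0\}}$ shows that $\nabla F=0$ almost surely on $\{F=0\}$. Next take $\psi(u)=|u|^{s-2}$ for $u\ne0$, and use H\"older's inequality as in Littlewood--Paley theory \cite{EMS}:
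\begin{align*}
\E\norm{\nabla F}^s\le\Big(\E\big[|F|^{s-2}\norm{\nabla F}^2;F\ne0\big]\Big)^{s/2}\big(\E|F|^s\big)^{1-s/2}=(s-1)^{-s/2}\,\E|F|^s .
\end{align*}
Finally, $\psi=1_{[-t,t]}$ gives $\E[\norm{\nabla F}^2;|F|\le t]\le t\,\E|F|$. By Markov's inequality, each of the events $\{\norm{\nabla F}>t,\ |F|\le t\}$ and $\{|F|>t\}$ has probability at most $\E|F|/t$.
\end{enumerate}
\end{proof}

Identity \eqref{eq:identity} says that the conditional mean of the squared gradient norm, given the output, is a Stein kernel of the output. It also applies to residual networks $z_l=\alpha z_{l-1}+W_l^T\sigma(z_{l-1})$ with a fixed linear readout: take as the state $z_0$ together with the outputs of all branches. In these networks the factor $1/2$ fails even for Gaussian weights, an effect that Li, Nica and Roy \cite{LNR} call hypoactivation. For a standard Gaussian $z_0$, it changes the second moments of the output and of the gradient by exactly the same amount.

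\begin{theorem}[Variances]\label{thm:variance}
Let the weights of layer $k\in[L-1]$ have Stein ratio at most $\kappa$, and put $\gamma=\E F_k(Z)^2$.
\begin{enumerate}
\item Output: $\kappa^{-1}\gamma\,\var(g_{k,p})\le\var(f_L)\le\kappa\gamma\,\var(g_{k,p})$.
\item Backward derivatives: $\kappa^{-2}\gamma\,\PP(f_{k-1}\ne0)\le n_k\var(\delta_{k,p})\le\kappa^2\gamma\,\PP(f_{k-1}\ne0)$.
\item Neurons: $(2\kappa)^{-2}\var(g_{k,p})\le\var(f_{k,p})\le\var(g_{k,p})$.
\end{enumerate}
\end{theorem}
\begin{proof}
The variables $g_{k,p}$, $f_L$ and $\delta_{k,p}$ have mean zero. All quantities in the statement are positive, because a non-degenerate mean-zero variable is positive with positive probability.

Fix $y\ne0$ and put
\begin{align*}
g=W_k^Ty,\qquad b=\beta_k^2\norm{y}^2,\qquad \tau_j=\sum_iy_i^2\,\tau\big((W_k)_{ij}\big)\in[b/\kappa,\kappa b].
\end{align*}
By Fubini's theorem, each entry $W$ of $W_k$ satisfies $\E[W\phi(W)]=\E[\tau(W)\phi'(W)]$ for Lipschitz $\phi$. Summing over the entries, we get for every Lipschitz vector field $V$ that
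\begin{align}\label{eq:ibp}
\E\inner{g,V(g)}=\sum_j\E\big[\tau_j\,\partial_jV_j(g)\big].
\end{align}
We use a standard interpolation, as in \cite{NPV}. Let $H$ be convex with Lipschitz gradient, let $a>0$, and put $X_t=\sqrt t\,g+\sqrt{(1-t)a}\,Z$. By \eqref{eq:ibp} and Gaussian integration by parts,
\begin{align*}
\frac{d}{dt}\E H(X_t)=\frac12\sum_j\E\big[(\tau_j-a)\,\partial_j^2H(X_t)\big],\qquad 0<t<1.
\end{align*}
Take $a=b/\kappa$ and $a=\kappa b$. If $H$ is also positively homogeneous of degree two, we obtain
\begin{align}\label{eq:compare}
\kappa^{-1}b\,\E H(Z)\le\E H(g)\le\kappa b\,\E H(Z).
\end{align}
This is trivially true for $y=0$ as well. When $y=f_{k-1}$, the mean of $b$ is $\var(g_{k,p})$.
\begin{enumerate}
\item By Theorem \ref{thm:identity}, \eqref{eq:compare} applies to $G(z)=\E F_k(z)^2$. Average it over $y=f_{k-1}$.
\item Use \eqref{eq:ibp} with $V=\nabla G$. Euler's relation and the Hessian formula give
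\begin{align*}
\E G(g)=\sum_j\E\big[\tau_j\,(\partial_jF_k(g))^2\big].
\end{align*}
Together with \eqref{eq:compare}, this shows $\kappa^{-2}\gamma\le\E\norm{\nabla F_k(g)}^2\le\kappa^2\gamma$ for every $y\neq0$. Now use \eqref{eq:backprop}.
\item The upper bound holds because $\sigma$ is $1$-Lipschitz. With $H(z)=\sigma(z_p)^2$, \eqref{eq:compare} gives $\cov(f_{k,p},g_{k,p})=\E f_{k,p}^2\ge\var(g_{k,p})/(2\kappa)$. The lower bound follows by Cauchy--Schwarz.
\end{enumerate}
\end{proof}

The constant in Theorem \ref{thm:identity} blows up as $s\downarrow1$. To reach $s=1$, we use the fact that after a layer with only one active neuron, the signal and its derivative are multiplied by the same factor.

\begin{theorem}[Moments of Order $1\le s\le2$]\label{thm:inside}
Let $1\le s\le2$, let all hidden widths equal $n$, and let all weights have a regular law $\mu$. Write $\asymp$ for equality up to positive factors that depend only on $s,n,\mu,x$.
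\begin{enumerate}
\item Forward pass: $\E|f_L|^s\asymp\E|F_1(Z)|^s\asymp\E|F_1(e_1)|^s$.
\item Backward pass: $\E|\delta_{1,p}|^s\asymp\E|F_1(e_1)|^s$.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item The function $G(z)=\E|F_1(z)|^s$ is convex, positively homogeneous of degree $s$, and invariant under permutations of the coordinates. It satisfies $G(z)=G(\sigma(z))$. As a function of one coordinate it is convex and constant on $(-\infty,0]$, hence nondecreasing. Monotonicity and convexity give, respectively, the two bounds
\begin{align}\label{eq:sandwich}
G(e_1)\norm{\sigma(z)}_\infty^s\le G(z)\le G(e_1)\norm{\sigma(z)}_1^s .
\end{align}
Average them over $z=g_1$ and over $z=Z$.

\item The coordinates of $\delta_1$ have the same law, so $\E|\delta_{1,p}|^s\asymp\E\norm{\delta_1}^s$. From $f_L=\inner{g_1,\delta_1}$ and \eqref{eq:sandwich} we get the lower bound
\begin{align*}
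\E\norm{\delta_1}^s\ge\E\big[G(g_1)/\norm{g_1}^s\big]\ge c\,G(e_1).
\end{align*}
Regularity is preserved by scaling and convolution, so the coordinates of $g_1$ are i.i.d.\ with a regular density $\rho_1$. The direction of $g_1$ thus has the bounded density $\theta\mapsto\int_0^\infty r^{n-1}\prod_j\rho_1(r\theta_j)\,dr$ on the sphere. Since $\nabla F_1(z)$ depends only on the direction of $z$,
\begin{align*}
\E\norm{\delta_1}^s\le C\,\E\norm{\nabla F_1(Z)}^s .
\end{align*}
For $s>1$, Theorem \ref{thm:identity} and part 1 finish the proof.

Let $s=1$. We must show $\E\norm{\nabla F_1(Z)}\le C\,\E|F_1(Z)|$. For the rest of the proof, start from $g_1=Z$ and use an infinite sequence of $n\times n$ matrices $W_2,W_3,\dots$. Gradients are taken with respect to $Z$. Every $g_{l,1}$ is then a centered network, and $g_{L,1}$ is a copy of $F_1(Z)$. Let $A_l$ be the event that each of $f_1,\dots,f_l$ has at least two nonzero entries, with $A_0$ the whole space. Put
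\begin{align*}
a_l=\E|g_{l,1}|,\qquad b_l=\E\big[\norm{\nabla g_{l,1}};A_{l-1}\big].
\end{align*}
For $j<l$, let $F_{j,l}$ be the map $g_j\mapsto g_{l,1}$, and let $\gamma_{j,l}=\E|F_{j,l}(e_1)|$.

\emph{The first narrow layer.} Let $l<L$. On $A_{l-1}\setminus A_l$ there are two cases. Either $\Sigma_l=0$ and $\nabla g_{L,1}=0$, or exactly one neuron $i$ of layer $l$ is active and $\nabla g_{L,1}=F_{l,L}(e_i)\nabla g_{l,i}$. By independence, this event contributes at most $n\,b_l\gamma_{l,L}$ to $\E\norm{\nabla g_{L,1}}$. By \eqref{eq:sandwich}, $a_L\ge\gamma_{l,L}\,\E f_{l,1}=\gamma_{l,L}\,a_l/2$. The event $A_{L-1}$ contributes $b_L$. Therefore
\begin{align}\label{eq:renewal}
\E\norm{\nabla g_{L,1}}\le2n\,a_L\sum_{l=1}^L\frac{b_l}{a_l},
\end{align}
and it remains to show that the series converges.

\emph{Two elementary bounds.} Let $\beta^2$ be the variance of $\mu$, and let $K$ be the larger of $3$ and its kurtosis. A nonzero linear combination $S$ of independent weights satisfies $\E S^4\le K(\E S^2)^2$. H\"older's inequality and $\E\sigma(-S)=\E|S|/2$ then give
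\begin{align}\label{eq:PZ}
\E|S|\ge(\E S^2/K)^{1/2},\qquad \PP(S<0)\ge1/(4K).
\end{align}
Hence $a_l\ge\beta a_{l-1}/(2\sqrt K)$. Also $\E g_{l,1}^2\le(n\beta^2)^{l-1}$, so
\begin{align}\label{eq:crude}
\E g_{l,1}^2\le(4Kn)^l\,a_l^2 .
\end{align}

\emph{The cost of avoiding narrow layers.} Fix $l$. Let $\mathcal F_j$ be generated by $Z,W_2,\dots,W_j$, with $\mathcal F_0$ trivial, and put $Y_j=\E[\,|g_{l,1}|\mid\mathcal F_j]$. For $1\le j<l$, \eqref{eq:sandwich} gives $\gamma_{j,l}\norm{f_j}_\infty\le Y_j\le\gamma_{j,l}\norm{f_j}_1$. Given $\mathcal F_{j-1}$, the coordinates of $g_j$ are i.i.d., and each is nonpositive with probability at least $1/(4K)$ by \eqref{eq:PZ}. Summing over the position of the single active neuron, we obtain
\begin{align*}
\E\big[Y_j;\ f_j\text{ has exactly one nonzero entry}\mid\mathcal F_{j-1}\big]
&\ge(4K)^{-n}\gamma_{j,l}\,\E\big[\norm{f_j}_1\mid\mathcal F_{j-1}\big]\\
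&\ge(4K)^{-n}\,Y_{j-1}.
\end{align*}
With $q=1-(4K)^{-n}$, this yields $\E[Y_j;A_j]\le q\,\E[Y_{j-1};A_{j-1}]$. By induction,
\begin{align}\label{eq:avoid}
\E\big[|g_{l,1}|;A_{l-1}\big]\le q^{l-1}a_l=:\eta .
\end{align}

\emph{Summation.} Apply \eqref{eq:identity} with $\psi(t)=1/(|t|+\eta)$. Then use Jensen's inequality for the probability measure with density $|g_{l,1}|/a_l$, followed by \eqref{eq:crude}:
\begin{align*}
\E\frac{\norm{\nabla g_{l,1}}^2}{|g_{l,1}|+\eta}
=\E\Big[|g_{l,1}|\log\Big(1+\frac{|g_{l,1}|}\eta\Big)\Big]
\le a_l\log\Big(1+\frac{\E g_{l,1}^2}{\eta\,a_l}\Big)\le C\,l\,a_l .
\end{align*}
By Cauchy--Schwarz and \eqref{eq:avoid}, $b_l^2\le C\,l\,a_l\cdot2\eta=2C\,l\,q^{l-1}a_l^2$. So the series in \eqref{eq:renewal} converges.
\end{enumerate}
\end{proof}

The constant just obtained for $s=1$ depends on $n$ and $\mu$. We do not know whether $\E\norm{\nabla F(Z)}\le C\,\E|F(Z)|$ holds for all centered networks with an absolute constant $C$.

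Finally, we show that the range $[1,2]$ cannot be enlarged. For $m\in\RR$ and $0<\epsilon\le1/2$, let $\mu_{m,\epsilon}$ be the law of
\begin{align*}
\xi+m\,(1-B/\epsilon),
\end{align*}
where $\xi\sim\mathcal N(0,1)$ and $B\sim\mathrm{Bernoulli}(\epsilon)$ are independent. This is a mean-zero mixture of two Gaussians, so it is regular.

For $s>2$, a rare and very negative weight on a barely active neuron amplifies the derivative but not the signal. For $s<1$, the rare component hardly affects the moments, and the weights behave as if their mean were $m$. We take $m<0$. Mean-field studies have found that inhibition \cite{KS} and anti-correlated weights \cite{SS} can make rectified networks chaotic, and the second example uses this mechanism.

\begin{theorem}[Moments of Other Orders]\label{thm:outside}
Let all hidden widths equal $n\ge2$, and let all weights have the law $\mu_{m,\epsilon}$.
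\begin{enumerate}
\item Large moments: let $s>2$, $r>1$ and $m=1$. If $\epsilon$ is small enough, then $\inf_LR_s(L)/r^L>0$.
\item Small moments: there is an absolute constant $a>0$ with the following property. Let $0<s<1$, $n\ge n(s)$ and $m=-a/\sqrt n$. If $\epsilon$ is small enough, then $\inf_LR_s(L)/r^L>0$ for some $r>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write an $n\times n$ weight matrix as
\begin{align*}
W=W^\circ-(m/\epsilon)\,\mathbf B,\qquad W^\circ=\Xi+m\one\one^T,
\end{align*}
where $\Xi$ is standard Gaussian and $\mathbf B$ is Bernoulli. Put $v_1=\Sigma_1e_2$ and $v_l=\Sigma_lW_l^Tv_{l-1}$, so that $\delta_{1,2}=\inner{W_L,v_{L-1}}$ by \eqref{eq:delta}. We use Anderson's inequality \cite{An}: if $X$ is a centered Gaussian vector and $b$ is fixed, then $\norm{X+b}$ stochastically dominates $\norm{X}$. Applied to the Gaussian part of $W_L$, it gives the first of the bounds
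\begin{align}\label{eq:last}
\E|\delta_{1,2}|^s\ge\E|\xi|^s\ \E\norm{v_{L-1}}^s,\qquad \E|f_L|^s\le\E\norm{W_L}^s\ \E\norm{f_{L-1}}^s .
\end{align}
It thus suffices to compare the growth rates of $\E\norm{v_l}^s$ and $\E\norm{f_l}^s$.
\begin{enumerate}
\item For $2\le l<L$ we have $f_{l-1}\ge0$ and $W_l\le W_l^\circ$ entrywise. Hence $\E\norm{f_l}^s\le C_0\,\E\norm{f_{l-1}}^s$, where $C_0=\E\norm{W^\circ}^s$ does not depend on $\epsilon$.

Let $\mathcal K=\{y:0<y_2\le\epsilon y_1,\ y_j=0\text{ for }j\ge3\}$. Since $g_1$ has a positive density, $\PP(f_1\in\mathcal K)>0$. Given $f_{l-1}=y\in\mathcal K$, consider the event that the entries $w_{ij}$ of $W_l$ satisfy
\begin{gather*}
w_{11}\in[1,2],\qquad w_{21}\in[0,1],\qquad w_{22}\in[-\epsilon^{-1}-1,-\epsilon^{-1}],\\
w_{12}+w_{22}\,y_2/y_1\in(0,\epsilon],\qquad w_{1j},w_{2j}\in[-1,0]\ \text{ for }j\ge3 .
\end{gather*}
Given $w_{22}$, the allowed values of $w_{12}$ form an interval of length $\epsilon$ inside $(0,2]$. The density of $\mu_{1,\epsilon}$ is at least an absolute constant on $[-1,2]$, and at least an absolute constant times $\epsilon$ on the range of $w_{22}$. So the event has conditional probability at least $c_0\epsilon^2$, where $c_0>0$ depends only on $n$. On this event,
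\begin{align*}
f_l\in\mathcal K,\qquad f_{l,1}\le3f_{l-1,1},\qquad w_{11}w_{22}-w_{12}w_{21}\le-\epsilon^{-1}.
\end{align*}

Suppose that $f_1\in\mathcal K$ and that the event occurs in layers $2,\dots,l$. Then the signals and their derivatives are supported on the first two coordinates, and both are propagated by the same $2\times2$ matrices. The determinant $\Delta_l=f_{l,1}v_{l,2}-f_{l,2}v_{l,1}$ starts at $\Delta_1=f_{1,1}$, and so
\begin{align*}
\epsilon^{-(l-1)}f_{1,1}\le|\Delta_l|\le\norm{f_l}\norm{v_l}\le2\cdot3^{l-1}f_{1,1}\norm{v_l}.
\end{align*}
It follows that
\begin{align*}
\E\norm{v_l}^s\ge2^{-s}\,\PP(f_1\in\mathcal K)\,\big(c_0\,3^{-s}\epsilon^{2-s}\big)^{l-1}.
\end{align*}
Since $s>2$, we have $c_03^{-s}\epsilon^{2-s}\ge rC_0$ for small $\epsilon$.

\item Define $q_0(t)=\PP(\xi>t)$, $q_i(t)=\E\sigma(\xi-t)^i$ for $i=1,2$, and $h=q_1/\sqrt{q_2}$. Then $h$ is continuous, $h(0)=1/\sqrt\pi$, and as $t\to0$,
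\begin{align*}
q_0(t)=\frac12-\frac{t}{\sqrt{2\pi}}+o(t),\qquad q_2(t)=\frac12-\frac{2t}{\sqrt{2\pi}}+o(t).
\end{align*}
Because $2/\sqrt\pi>1$, we can fix a small $a>0$ and numbers $\lambda,\lambda'$ with
\begin{align*}
\max_{0\le t\le a}q_2\big(a\,h(t)\big)<\lambda<\lambda'<q_0(a).
\end{align*}
We first analyse one layer with the matrix $W^\circ$. For a nonzero $y\ge0$ and any $v$, let $y'=\sigma((W^\circ)^Ty)$ and $v'=\Sigma\,(W^\circ)^Tv$, where $\Sigma$ is the corresponding gate matrix.

\emph{The signal.} Put $\theta(y)=|m|\norm{y}_1/\norm{y}\in[0,a]$ and $\theta(0)=0$. Let $H(y)=\norm{y}^2q_2(\theta(y))$, so that $q_2(a)\norm{y}^2\le H(y)\le\norm{y}^2$. With $t=\theta(y)$, the vector $y'$ has the law of $\norm{y}Y$, where $Y=\sigma(Z-t\one)$. As $n\to\infty$, we have $\norm{Y}_1/n\to q_1(t)$ and $\norm{Y}^2/n\to q_2(t)$ in $L^2$, uniformly in $t\in[0,a]$. Hence $\theta(Y)\to a\,h(t)$ in probability and $\E H(Y)/n\to q_2(t)\,q_2(a\,h(t))$, again uniformly. For large $n$ we thus have $\E H(y')\le n\lambda H(y)$ for all $y\geq0$. By Jensen's inequality,
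\begin{align}\label{eq:signal}
\E H(y')^{s/2}\le(n\lambda)^{s/2}H(y)^{s/2}.
\end{align}

\emph{The derivative.} Let $D(y,v)\le\norm{v}$ be the distance from $v$ to the span of $y$, and let $v_\perp$ be the component of $v$ orthogonal to $y$. Let $P$ be the orthogonal projection onto the vectors that are supported on the active neurons and orthogonal to $y'$. Since $P\Sigma=P$ and $Py'=0$,
\begin{align*}
D(y',v')=\norm{Pv'}=\norm{P\,\Xi^Tv_\perp+m\inner{\one,v_\perp}P\one}.
\end{align*}
The projection $P$ is a function of $\Xi^Ty$, which is independent of $\Xi^Tv_\perp\sim\mathcal N(0,D(y,v)^2I)$. Its rank is at least the number of active neurons minus one. That number stochastically dominates $\mathrm{Binomial}(n,q_0(a))$, because $\theta(y)\le a$. By Anderson's inequality and the law of large numbers, for large $n$ and all $y,v$,
\begin{align}\label{eq:derivative}
\E D(y',v')^s\ge D(y,v)^s\ \E\norm{PZ}^s\ge(n\lambda')^{s/2}D(y,v)^s .
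\end{align}

\emph{Restoring the mean.} Fix such an $n$, and replace $W^\circ$ by $W$. The event $\mathbf B=0$ is independent of $\Xi$ and has probability $(1-\epsilon)^{n^2}$. On its complement,
\begin{align*}
\E\big[\norm{W}^s;\mathbf B\ne0\big]\le n^2\epsilon\,\big(\E\norm{W^\circ}^s+(|m|n/\epsilon)^s\big)\le C\epsilon^{1-s},
\end{align*}
with $C$ independent of $\epsilon$. So \eqref{eq:signal} and \eqref{eq:derivative} hold for $W$ with the respective factors
\begin{align*}
\Lambda=(n\lambda)^{s/2}+C\,q_2(a)^{-s/2}\epsilon^{1-s},\qquad \Lambda'=(1-\epsilon)^{n^2}(n\lambda')^{s/2}.
\end{align*}
Both bounds are trivial when $f_{l-1}=0$, since then $v_{l-1}=0$. Moreover $\E D(f_1,v_1)^s>0$, because all neurons of the first layer are active with positive probability. Iterating gives $\E\norm{f_l}^s\le C'\Lambda^l$ and $\E\norm{v_l}^s\ge c'(\Lambda')^l$. Since $s<1$, we have $\Lambda'>\Lambda$ for small $\epsilon$, and \eqref{eq:last} proves the claim with $r=\Lambda'/\Lambda$.
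\end{enumerate}
\end{proof}

The bounds \eqref{eq:last}, \eqref{eq:signal} and \eqref{eq:derivative} hold for every $0<s\le2$. For the weights $\mathcal N(-a/\sqrt n,1)$ with $n$ large, the ratio $R_s(L)$ therefore grows exponentially even when $1\le s\le2$. So the mean-zero assumption cannot be dropped from Theorem \ref{thm:main}.

\end{document}
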